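# Crop-Robust Watermarks on Correlated Sources

Claude

*Autonomous unpublished manuscript*

## The Extremal Window Law under Power-Law Forgetting

**Abstract.** A watermarked text of $n$ tokens is cropped to a window of $w$ tokens, and we want to know which of $N$ users produced it and where the window came from. On a memoryless source, a mark that spends $\Delta$ nats of relative entropy per token puts at most about $w\Delta$ nats into an average window. Li et al. (2026) proved this bound for localization and conjectured that it holds for correlated sources. We disprove the conjecture and find the law that replaces it.

Let $\varepsilon_k$ bound, in relative entropy, how far the context beyond the last $k$ tokens can move the next-token law. Take stationary sources with next-token probabilities bounded below, and let $\varepsilon_k\to0$ be regularly varying of index $-\theta$, where $0\le\theta<1$. As $w\to\infty$, $n/w\to\infty$ and $\Delta/\varepsilon_w\to\delta<\infty$, a uniformly placed window carries at most $(F_\theta(\delta)+o(1))\,w\varepsilon_w$ nats, where
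$$F_\theta(\delta)=\inf_{0<s<1}\Big\{\frac{\delta}{s}+\int_0^1\frac{x^{-\theta}}{(1-sx)^2}\,dx\Big\}.$$
The constant cannot be improved. It is attained to any fixed accuracy by Markov sources, depending on $w$, over a large enough fixed alphabet. The conjecture predicts the constant $\delta$, and $F_\theta(\delta)/\delta$ is unbounded.

The conjectured resolution bound does hold to first order if $\sum_k\varepsilon_k<\infty$, or if $\varepsilon_k\to0$ and $\Delta$ is fixed. In the other direction, for $\varepsilon_k=(k+1)^{-\theta}$ with $0<\theta<1$, we construct one ergodic source on four letters on which an initial stamp of $O(\log Nn)$ tokens suffices. Each window of length $O((\log Nn)^{1/(1-\theta)})$ then reveals its user and offset with high probability.

## 1 Introduction

Consider two text generators. The first draws its tokens independently. If a sampler alters a few of them, a window that misses those tokens is ordinary text. The second has the habit of continuing numbered lists. A sampler that starts such a list can then switch itself off, and the generator will keep writing its position into the text. The sampler pays nothing for these later tokens, because each is drawn from the model's own conditional law.

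Li et al. (2026) analyse the first situation. Their footprint–resolution theorem says that, on a source that factorizes, a mark confined to $m$ positions survives every crop of length $w$ only if $mw=\Omega(n)$. It also says that naming the surviving block requires
$$w\Delta\ \ge\ (1-o(1))\log(n/w).\tag{1.1}$$
The second statement comes from the inequality $I(J;X_W)\le w\Delta$ for a uniformly chosen block $W$ with index $J$. After a numerical search over correlated stationary sources, the authors expect this relation to hold in general, and they leave its proof open.

The numbered list suggests that some hypothesis on memory is needed. Its memory is strong, however: a distant token can change the next-token law completely. We ask what happens when distant context has a vanishing effect on each token.

**A second profile.** The answer is governed by the *context profile* $\varepsilon_k$. This is the radius, in relative entropy, of the set of next-token laws that remain possible once the last $k$ tokens are known. A window has two resources: the distortion $w\Delta$ spent inside it, and the memory $V(w)=\sum_{k<w}\varepsilon_k$ through which earlier text acts on it. When the model is already repeating a faint signal, a sampler that pushes the same way adds to the amplitude, and information grows as the square of the amplitude. The two resources are therefore worth more than their sum. The function $F_\theta$ says exactly how much more.

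**Contributions.** All sources below are stationary, with next-token probabilities bounded below.

- **A converse for correlated sources (Theorem 3.1).** For any profile, a window differs from natural text by at most $1+\eta$ times the distortion spent inside it, plus $O_\eta(V(w))$. For power-law profiles we sharpen this to $(F_\theta(\delta)+o(1))w\varepsilon_w$ for a uniformly placed window. Both bounds allow a secret-dependent prompt of any length.
- **A matching construction (Theorem 3.3).** Finite-order Markov sources, one for each $w$, attain any fixed fraction less than one of that bound over a fixed alphabet. For $\delta>0$ the mark obeys the cap $\Delta$ at every token and every prefix. As a result, (1.1) fails by an arbitrarily large factor.
- **A small footprint that survives cropping (Theorem 3.5).** For $0<\theta<1$, a single ergodic source supports detection, attribution and localization at every offset from a mark on a short initial segment. The resolution is optimal up to a constant, and the mark can be exactly distortion-free.

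**What is borrowed and what is new.** The forensic model and the question come from Li et al. The role of $\sum_k\varepsilon_k$ when nothing is distorted is familiar from Johansson and Öberg (2003). Self-sustaining weak signals go back to Bramson and Kalikow (1993). Coherent addition of amplitudes is the mechanism of decode-and-forward relaying (Cover and El Gamal, 1979). What is new, to our knowledge, is the function $F_\theta$, the multiscale converse that produces it, and the source that attains it.

**Organization.** Section 2 gives the model and Section 3 states the results. Section 4 covers related work, Section 5 discusses consequences and limitations, and Section 6 concludes. Full proofs are in Appendix A.

## 2 Model: windows of a correlated carrier

**Source and scheme.** Tokens lie in a finite alphabet $\Sigma$ of size $q$, and logarithms are natural. A *source* $p_{\rm nat}$ is a stationary law on $\Sigma^{\mathbb Z}$. We write $p_{\rm nat}(\cdot\mid x)$ for the next-token law after a finite string $x$, and $p_{\rm nat}^{(w)}$ for the law of $w$ consecutive tokens. The source is *$p_0$-regular* if all its next-token probabilities are at least $p_0>0$.

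A scheme has a secret $S$ with finitely many values. The key registry is known to the decoder and is fixed, except in Theorem 3.5(b). The scheme may start from a finite prompt $\pi(S)$, which the decoder does not see. It draws $X_t$ from a kernel $Q_t$ depending on $S$ and $X_{<t}$. The natural kernel at that step is $P_t=p_{\rm nat}(\cdot\mid\pi(S)X_{<t})$, and the distortion there is $\bar d(t)=\mathbb E\,\mathrm{KL}(Q_t\|P_t)$.

**Quality.** We use three constraints.

- The *total budget* requires $\sum_{t\le n}\bar d(t)\le n\Delta$.
- The *per-token cap* requires $\mathrm{KL}(Q_t\|P_t)\le\Delta$ for every secret, position and prefix. It implies the total budget.
- A scheme has *footprint* at most $m$ if $Q_t=P_t$ outside a fixed set of $m$ positions. On a regular source this implies the total budget with $\Delta=(m/n)\log(1/p_0)$.

**The task.** The decoder sees $X_W=(X_{J+1},\dots,X_{J+w})$, where the offset $J$ is uniform on $\{0,\dots,n-w\}$ and independent of the text and the secret. In *tracing*, $S$ is a uniform user in $[N]$ and the decoder must output $S$ and $\lfloor J/w\rfloor$. The case $N=1$ is localization. Our constructions recover $J$ exactly.

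### 2.1 The context profile

**Definition 2.1.** Let $\varepsilon=(\varepsilon_k)_{k\ge0}$ be nonnegative and nonincreasing. The class $\mathcal C(\varepsilon,p_0)$ consists of the $p_0$-regular sources with the following property. For every $k$ and $y\in\Sigma^k$ there is a law $r_y$ on $\Sigma$ such that
$$\mathrm{KL}\big(p_{\rm nat}(\cdot\mid x)\,\|\,r_y\big)\le\varepsilon_k\qquad\text{for every finite string $x$ ending in $y$.}$$
We put $V(w)=\sum_{k<w}\varepsilon_k$.

For a memoryless source one may take $\varepsilon\equiv0$. For a Markov source one may take $\varepsilon_k=0$ from its order onward.

**Assumption 2.2 (Power-law forgetting).** The sequence $\varepsilon$ is positive and tends to $0$. For some $\theta\in[0,1)$, we have $\varepsilon_{\lfloor xw\rfloor}/\varepsilon_w\to x^{-\theta}$ for every $x>0$.

Under this assumption $\varepsilon_w=w^{-\theta+o(1)}$, and $V(w)\sim w\varepsilon_w/(1-\theta)$ by Karamata's theorem (Bingham et al., 1987).

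### 2.2 Useful tools

We use the chain rule, convexity of relative entropy and Pinsker's inequality (Cover and Thomas, 2006), together with four standard facts.

**Fact 2.3 (Golden formula).** For any law $R$, $I(U;X)\le\mathbb E\,\mathrm{KL}(P_{X\mid U}\|R)$. If $Q$ is a random law, $\bar Q=\mathbb E[Q\mid\mathcal F]$ and $R$ is $\mathcal F$-measurable, then $\mathbb E\,\mathrm{KL}(Q\|R)=\mathbb E\,\mathrm{KL}(Q\|\bar Q)+\mathbb E\,\mathrm{KL}(\bar Q\|R)$.

**Fact 2.4 (Fano).** Suppose no value of $U$ has probability above $p$, and $U$ can be recovered from $X$ with probability $\beta$. Then $I(U;X)\ge\beta\log(1/p)-\log2$. So when $n/w\to\infty$, tracing with vanishing error forces $I(S,J;X_W)\ge(1-o(1))\log(Nn/w)$.

**Fact 2.5 (Azuma–Hoeffding).** Take $B$ martingale differences, each conditionally confined to an interval of length $2$. Their sum is at least $\lambda>0$ with probability at most $e^{-\lambda^2/(2B)}$.

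**Fact 2.6 (Keane, 1972; Walters, 1975).** Let $g$ be a positive transition kernel from infinite pasts to a finite alphabet, continuous in the product topology. Then some stationary ergodic process has $g$ as its conditional law given the past.

## 3 Results

### 3.1 The window budget

**Theorem 3.1 (Converse).** *Let $p_{\rm nat}\in\mathcal C(\varepsilon,p_0)$, and allow any scheme and any prompts.*

*(a) For every $\eta>0$ there is $C=C(\eta,p_0)$ such that, at every fixed offset $j$,*
$$\mathbb E\,\mathrm{KL}\big(P_{X_{j+1},\dots,X_{j+w}\mid S}\,\big\|\,p^{(w)}_{\rm nat}\big)\le(1+\eta)\sum_{t=j+1}^{j+w}\bar d(t)+C\,V(w).$$

*(b) Fix $p_0$ and a profile satisfying Assumption 2.2. Let $w\to\infty$, $n/w\to\infty$ and $\Delta/\varepsilon_w\to\delta\in[0,\infty)$. Then, uniformly over sources in the class and schemes obeying the total budget,*
$$I(S,J;X_W)\le\big(F_\theta(\delta)+o(1)\big)\,w\varepsilon_w .$$

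*Proof sketch.* Reveal the context of a random position backwards, one distance scale at a time. Each scale reveals part of the natural kernel and part of the sampler's deviation from it. Information revealed at distance $xw$ is hidden from the first $xw$ tokens of a window, so it counts with weight $x$. At each scale we split it between the two resources, choosing the split so that distortion has the same price $1/s$ at every scale. The distortion terms telescope, and summation by parts gives the integral. See Appendix A.1.

Part (a) shows where the memoryless bounds survive.

**Corollary 3.2.** *Fix $p_0$ and $\varepsilon$, and let $n/w\to\infty$. On $\mathcal C(\varepsilon,p_0)$, tracing with vanishing error under the total budget requires $w\Delta\ge(1-o(1))\log(Nn/w)$ in each of these cases:*

1. *$\sum_k\varepsilon_k<\infty$;*
2. *$\varepsilon_k\to0$ and $\Delta>0$ is fixed;*
3. *Assumption 2.2 holds and $\Delta/\varepsilon_w\to\infty$.*

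*In case 1, detection from every window with both error probabilities tending to zero requires footprint $m\ge\lfloor n/w\rfloor$.*

*Proof.* Averaging part (a) over $J$ and using Fact 2.3 gives $I(S,J;X_W)\le(1+\eta+o(1))w\Delta+CV(w)$. In each case $CV(w)\le\eta w\Delta+O(1)$ eventually. Apply Fact 2.4 and let $\eta\to0$.

For the last claim, a window that misses the footprint has divergence at most $C\sum_k\varepsilon_k$ from natural text, so no test on it has vanishing errors. Hence each of $\lfloor n/w\rfloor$ disjoint windows meets the footprint. ∎

### 3.2 The budget is attained

**Theorem 3.3 (Achievability).** *Under Assumption 2.2, fix $\delta\in[0,\infty)$ and $\xi\in(0,\frac12)$. There are an alphabet size $q$ and a constant $C$, and for each large $w$ a Markov source of order at most $Cw$ in $\mathcal C(\varepsilon,1/(2q))$, with the following property. Whenever $n\ge w$ and*
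$$\log(Nn)\le(1-\xi)\,F_\theta(\delta)\,w\varepsilon_w ,$$
*there are a scheme without prompts and a decoder such that, uniformly as $w\to\infty$:*

1. ***(Quality.)** If $\delta>0$, the scheme obeys the per-token cap $\Delta=\delta\varepsilon_w$. If $\delta=0$, it alters only the first $Cw$ positions, each at cost $O(\varepsilon_w)$.*
2. ***(Tracing.)** For every user and every offset $J\ge Cw$, the decoder returns the user and $J$ with probability $1-o(1)$.*
3. ***(False alarms.)** On a natural window it returns "unmarked" with probability $1-o(1)$.*
4. ***(All offsets.)** If $N=1$, a second decoder returns $J$ with probability $1-o(1)$ at every offset. Property 3 is not claimed for this decoder.*

*Proof sketch.* A token is a tuple of signs, each carrying a faint signal. One coordinate acts as a clock that keeps track of a position on a long tape. A second broadcasts the tape at that position. Each further coordinate decodes its predecessor and repeats it after a delay. A window therefore shows a stretch of tape at least as long as the sum of the delays. The profile limits how much power the source can put into long delays, and the sampler supplies the rest. At delay $xw$, the sampler's optimal share of the amplitude is $sx$. See Appendix A.3.

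Since $\log w=o(w\varepsilon_w)$, Theorems 3.1(b) and 3.3 meet when $n/w\to\infty$. So $F_\theta(\delta)$ is the smallest constant valid for all regular sources with the given profile.

**The conjecture.** Direct minimization gives $F_0(\delta)=(1+\sqrt\delta)^2$ and $F_\theta(0)=1/(1-\theta)$. Since $x^{-\theta}(1-sx)^{-2}\ge(1-sx)^{-2}+x^{-\theta}-1$, we also have
$$F_\theta(\delta)\ \ge\ \delta+2\sqrt\delta+\frac1{1-\theta}.$$
Take $N=1$, $\delta>0$ and the largest $n$ allowed in Theorem 3.3. Every window is localized under the per-token cap, and
$$\frac{\log(n/w)}{w\Delta}\ \longrightarrow\ (1-\xi)\,\frac{F_\theta(\delta)}{\delta}.$$
For every $\delta$ this exceeds $1$ once $\xi$ is small, and it is unbounded as $\delta\to0$. So (1.1) is false for correlated sources. By Fact 2.4, so is the inequality $I(J;X_W)\le w\Delta$ for aligned blocks.

**Example 3.4.** Let $\varepsilon_k=(k+1)^{-1/2}$ and $\Delta=w^{-1/2}$. The integral in $F_{1/2}$ equals $1/(1-s)+\operatorname{artanh}(\sqrt s)/\sqrt s$. The table compares the result with three natural guesses.

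| Estimate | Nats per window |
|---|---|
| Distortion alone, $w\Delta$ | $\sqrt w$ |
| Distortion plus memory, $w\Delta+V(w)$ | $3\sqrt w$ |
| **Exact extremal value, $F_{1/2}(1)\sqrt w$** | $\approx\mathbf{5.24}\sqrt w$ |
| Token-by-token addition, $\sum_{k<w}(\sqrt\Delta+\sqrt{\varepsilon_k})^2$ | $\approx5.67\sqrt w$ |

The last estimate is too large because the sampler does not know where the window starts. It cannot align its push with the hidden part of the context for all window positions at once.

### 3.3 One source, and a stamp that survives cropping

The source in Theorem 3.3 depends on $w$. At the cost of a constant factor, one source serves all lengths.

**Theorem 3.5.** *Under Assumption 2.2 with $\theta>0$, there is an ergodic source on four letters in $\mathcal C(\varepsilon,1/8)$ with the following property. For all $N\ge1$ and $n\ge2$ there is a $w$ with $w\varepsilon_w=O(\log Nn)$ such that, if $w\le n$, there are two schemes without prompts:*

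*(a) a deterministic stamp on the first $O(\log Nn)$ tokens;*

*(b) a scheme with i.i.d. keys and footprint in the first $w$ tokens, whose key-averaged law is exactly $p_{\rm nat}$.*

*For each scheme, a decoder recovers the user and the offset with error $O(1/(Nn))$, for every user and every offset. It reports a mark on a natural window with probability $O(1/(Nn))$. In (b) these probabilities are averaged over the keys.*

*Proof sketch.* We superpose clocks at geometrically spaced scales. Each subtracts the stronger, faster clocks before reading its own signal. A stamp sets a clock, and the source keeps it running. See Appendix A.4.

For $\varepsilon_k=(k+1)^{-\theta}$ and $N\le n^{O(1)}$, both schemes have $mw=(\log n)^{O(1)}$. For $\theta>1$, Corollary 3.2 restores $mw=\Omega(n)$. The resolution is also optimal up to a constant: by Theorem 3.1(a), tracing with vanishing error, $n/w\to\infty$ and footprint $O(n/w)$ requires $w\varepsilon_w=\Omega(\log Nn)$ on every source in the class.

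## 4 Related work

**Watermark forensics.** Our results contradict the expectation of Li et al. (2026), but not their theorem, which assumes an edit coupling or a factorizing source. They note themselves that block-by-block accounting can fail for a Markov source, and that one stamped symbol is detectable everywhere in a perfectly correlated source. That last source is not regular, and the stamp gives no location. He et al. (2026) study multi-bit watermarking of stationary processes when the whole text is observed. Blanchet et al. (2026) find limits for a different localization problem: deciding which tokens of an edited text still carry a mark.

**Chains with long memory.** For regular sources, the smallest admissible $\varepsilon_k$ is comparable to the squared variation of the kernel at distance $k$. Johansson and Öberg (2003) proved that square-summable variations give a unique stationary law, and Berger et al. (2023) extended uniqueness to variations of order $k^{-1/2}$ with a small constant. Their Hellinger estimates are the closest precedent for Theorem 3.1(a) without distortion. That case is also related to predictive information (Bialek et al., 2001).

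Bramson and Kalikow (1993) and Berger, Hoffman and Sidoravicius (2018) built kernels that remember a bit forever. Theorem 3.5 borrows widely separated scales from the former and a fair control track with run markers from the latter. These works ask whether the remote past is remembered. We determine how many nats a window can hold, including when a sampler helps.

**Coding.** The delay line is a decode-and-forward chain (Cover and El Gamal, 1979) whose relays are part of the source. The tape is a de Bruijn sequence (van Aardenne-Ehrenfest and de Bruijn, 1951). The clock uses a noise-tolerant positioning sequence of the kind studied by Kumar and Wei (1992). Lemma A.1(i) is a form of the variational formula for Rényi divergence (van Erven and Harremoës, 2014).

## 5 Discussion

**Marks placed in the prompt.** In-context watermarks (Liu et al., 2025, 2026) leave the sampler alone, and Li et al. list them as outside their accounting. They are the case $\Delta=0$ here. Under Assumption 2.2, no prompt of any length puts more than $(1+o(1))V(w)$ nats into a uniformly placed window. This is sharp over regular sources. In the $\delta=0$ scheme of Theorem 3.3, fix for each user the realization of the marked prefix with least average error, and use it as the prompt.

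**The critical profile (open).** When $\varepsilon_k$ has order $1/k$, Theorem 3.1(a) allows $O(\log w)$ nats from memory. Our constructions do not reach this case.

**Small alphabets (open).** The alphabet in Theorem 3.3 grows as $\xi\to0$. We do not know the sharp constant for a given alphabet.

**Limitations.** (i) The law is extremal over a class. Our sources are engineered, and we make no claim that trained models approach them. (ii) Theorem 3.5 gives a single source only up to a constant factor. (iii) Cropping is the only attack considered. (iv) The decoders search the whole tape.

## 6 Conclusion

On a correlated source, a window can carry information that was paid for before the window began. Under summable forgetting this contribution is bounded, and the memoryless resolution bound holds. Under power-law forgetting with $\theta<1$ it combines coherently with the sampler's distortion, and the largest possible total is $F_\theta(\delta)\,w\varepsilon_w$ to first order.

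## A Deferred proofs

### A.1 The window budget

For $s\in(0,1)$ put $\alpha=1/(1-s)$, and define the nonnegative functions
$$\phi_\alpha(\ell)=\frac{\ell^\alpha-1-\alpha(\ell-1)}{\alpha-1},\qquad\phi_1(\ell)=\ell\log\ell-\ell+1 .$$

**Lemma A.1.** *(i) If $f\ge0$ and $\ell>0$ have mean $1$ on a finite probability space, then*
$$\mathbb E[f\log f]\le\tfrac1s\,\mathbb E[f\log(f/\ell)]+\mathbb E\,\phi_\alpha(\ell).$$

*(ii) Let $p_{\rm nat}\in\mathcal C(\varepsilon,p_0)$. Let $P,P'$ be averages of natural kernels at strings with a common suffix of length $k$, and let $\ell=P(x)/P'(x)$ for some $x\in\Sigma$. Then, with $C=C(s,p_0)$,*
$$\phi_\alpha(\ell)\le C\varepsilon_k,\qquad\phi_\alpha(\ell)\le\alpha\phi_1(\ell)+C\varepsilon_k^{3/2}.$$

*Proof.* (i) Using $\log u\le u-1$,
$$f\log f-\tfrac1s f\log\frac f\ell=\frac{f}{\alpha-1}\log\frac{\ell^\alpha}{f}\le\frac{\ell^\alpha-f}{\alpha-1}.$$
The resulting inequality also holds at $f=0$. Take expectations.

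(ii) Let $y$ be the common suffix. By convexity, $P$ and $P'$ are within relative entropy $\varepsilon_k$ of $r_y$. Pinsker's inequality gives $|\ell-1|\le\sqrt{2\varepsilon_k}/p_0$, and regularity gives $\ell\in[p_0,1/p_0]$. On that interval $\phi_\alpha$ and $\alpha\phi_1$ are smooth. At $1$ both have value $0$, first derivative $0$ and second derivative $\alpha$. Taylor's theorem gives both bounds. ∎

**Proof of Theorem 3.1(a).** Put $R_k=p_{\rm nat}(\cdot\mid X_{j+1},\dots,X_{j+k})$. By the chain rule and convexity, the left side is at most $\sum_{k<w}\mathbb E\,\mathrm{KL}(Q_{j+k+1}\|R_k)$. Apply Lemma A.1 on the probability space $(\Sigma,R_k)$, with $f=Q_{j+k+1}/R_k$, $\ell=P_{j+k+1}/R_k$ and $1/s=1+\eta$. The $k$-th term is at most $(1+\eta)\bar d(j+k+1)+C\varepsilon_k$. ∎

**Proof of Theorem 3.1(b).** *Idea.* We compare the window with a reference built from the marked text itself, and apply Lemma A.1 to the older context rather than to the next token.

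Let $T$ be uniform on $[n]$ and independent of $(S,X)$. Pad the string $\pi(S)X_{<T}$ on the left with blanks. Let $\mathcal F_k$ be generated by its last $k$ symbols, and let $\mathcal F_\infty=\sigma(S,T,X_{<T})$. For $0\le k\le\infty$ put
$$Q^k=\mathbb E[Q_T\mid\mathcal F_k],\quad P^k=\mathbb E[P_T\mid\mathcal F_k],\quad u_k=\mathbb E\,\mathrm{KL}(Q_T\|Q^k),\quad D_k=\mathbb E\,\mathrm{KL}(Q^k\|P^k).$$
By joint convexity $D_k$ is nondecreasing, and $D_\infty\le\Delta$. By Fact 2.3,
$$u_k=\mathbb E\,\mathrm{KL}(Q^{k'}\|Q^k)+u_{k'}\qquad(k\le k'\le\infty),$$
and the same identity holds with $P$ in place of $Q$.

On an atom of $\mathcal F_k$, either the string ends in a fixed $y\in\Sigma^k$, or it is known completely and $P_T$ is constant. So Lemma A.1(ii) applies to every ratio $P^{k'}/P^k$. Fact 2.3 and Lemma A.1 with $s=\frac12$ now give
$$\mathbb E\,\mathrm{KL}(P_T\|P^k)\le\varepsilon_k,\qquad u_k\le\mathbb E\,\mathrm{KL}(Q_T\|P^k)\le2\Delta+C_0\varepsilon_k,\tag{A.1}$$
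where $C_0$ depends only on $p_0$.

*Step 1: from windows to single tokens.* Define a law $R$ on $\Sigma^w$ by letting its conditional after $y\in\Sigma^k$ be the value of $Q^k$ on the atom $y$. On null atoms choose it arbitrarily. For each $t$ we have $\Pr[J+k+1=t]\le\frac n{n-w+1}\Pr[T=t]$. So Fact 2.3, the chain rule and convexity give
$$I(S,J;X_W)\le\sum_{k<w}\mathbb E\,\mathrm{KL}\big(Q_{J+k+1}\,\|\,R(\cdot\mid X_{J+1},\dots,X_{J+k})\big)\le\frac n{n-w+1}\sum_{k<w}u_k .\tag{A.2}$$

*Step 2: one scale.* Let $k<k'\le\infty$. Fix an atom of $\mathcal F_k$ and a token $x$ with $Q^k(x)>0$. On that atom, $f(x)=Q^{k'}(x)/Q^k(x)$ and $\ell(x)=P^{k'}(x)/P^k(x)$ have conditional mean $1$. Apply Lemma A.1(i), multiply by $Q^k(x)$, sum over $x$ and average over atoms. The tower property gives
$$\mathbb E\sum_xQ^{k'}(x)\log\frac{f(x)}{\ell(x)}=D_{k'}-D_k ,$$
so we obtain
$$\mathbb E\,\mathrm{KL}(Q^{k'}\|Q^k)\le\frac{D_{k'}-D_k}{s}+\mathbb E\sum_xQ^k(x)\,\phi_\alpha(\ell(x)).$$
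By Pinsker's inequality, $Q^k$ and $P^k$ have mean total variation distance at most $\sqrt{\Delta/2}$. Replacing the weights $Q^k$ by $P^k$ therefore costs $O(\varepsilon_k\sqrt\Delta)$. Also $\sum_xP^k(x)\phi_1(\ell(x))=\mathrm{KL}(P^{k'}\|P^k)$. Lemma A.1(ii) now yields
$$\mathbb E\,\mathrm{KL}(Q^{k'}\|Q^k)\le\frac{D_{k'}-D_k}{s}+\frac{\mathbb E\,\mathrm{KL}(P^{k'}\|P^k)}{1-s}+C(s,p_0)\,\varepsilon_k\big(\sqrt{\varepsilon_k}+\sqrt\Delta\big).\tag{A.3}$$

*Step 3: all scales.* Fix $s\in(0,1)$ and an integer $M\ge2$. Put $x_i=i/M$. Let $k_i=\lceil x_iw\rceil$ for $1\le i<M$, and $k_M=\infty$. For $1\le i<M$ put
$$b_i=\mathbb E\,\mathrm{KL}(Q^{k_{i+1}}\|Q^{k_i}),\qquad e_i=\mathbb E\,\mathrm{KL}(P^{k_{i+1}}\|P^{k_i}).$$
For $k_j\le k<k_{j+1}$ we have $u_k\le\sum_{i\ge j}b_i$. Summing over $k_1\le k<w$ counts $b_i$ at most $x_iw+1$ times. Hence
$$\sum_{k_1\le k<w}u_k\le(w+M)\sum_ix_ib_i .$$
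Apply (A.3) to $b_i$ with the parameter $sx_i$ in place of $s$, and write $\psi(x)=x/(1-sx)$. Since $\varepsilon_{k_i}=O(\varepsilon_w)$ and $\Delta\to0$,
$$x_ib_i\le\frac{D_{k_{i+1}}-D_{k_i}}s+\psi(x_i)e_i+o(\varepsilon_w).$$
The first terms sum to at most $\Delta/s$. By (A.1), $\sum_{i\ge j}e_i\le\varepsilon_{k_j}=(x_j^{-\theta}+o(1))\varepsilon_w$. Summation by parts gives
$$\sum_i\psi(x_i)e_i=\sum_j\big(\psi(x_j)-\psi(x_{j-1})\big)\sum_{i\ge j}e_i\le\Big(\int_0^1x^{-\theta}\psi'(x)\,dx+o(1)\Big)\varepsilon_w ,$$
where $\psi'(x)=(1-sx)^{-2}$. Finally, (A.1) bounds $\sum_{k<k_1}u_k$ by $2k_1\Delta+C_0V(k_1)$. Substituting into (A.2),
$$\limsup\frac{I(S,J;X_W)}{w\varepsilon_w}\le\frac\delta s+\int_0^1\frac{x^{-\theta}}{(1-sx)^2}dx+\frac{2\delta}M+\frac{C_0M^{\theta-1}}{1-\theta}.$$
No error term depended on the source or the scheme. Let $M\to\infty$ and optimize over $s$. ∎

### A.2 The clock

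Call $c:\mathbb Z_Z\to\{\pm1\}$ *$H$-separated* if $|\sum_{i=1}^Hc(z-i)c(z'-i)|\le H/4$ whenever $z\ne z'$.

Let $(Y_t)$ be an adapted sequence, each term conditionally confined to an interval of length $2$. Write $\bar Y_t$ for its conditional mean given the past, and fix an amplitude $a>0$. The *reading* of $Y$ at time $t$ is the $z$ that maximizes $\sum_{i=1}^HY_{t-i}c(z-i)$, with ties broken by a fixed rule. Time $t$ is *quiet* if
$$\Big|\sum_{i=1}^H(Y_{t-i}-\bar Y_{t-i})\,c(z-i)\Big|<\frac{aH}8\qquad\text{for all }z .$$

**Lemma A.2.** *(i) If $H\le Z/2$, a uniformly random $c$ fails to be $H$-separated with probability at most $2Z^2e^{-H/32}$.*

*(ii) Time $t$ fails to be quiet with probability at most $2Ze^{-a^2H/128}$, even conditionally on everything before time $t-H$.*

*(iii) Suppose $c$ is $H$-separated, $t$ is quiet, and $|\bar Y_{t-i}-a\,c(z-i)|\le a/8$ for $1\le i\le H$. Then the reading at time $t$ is $z$.*

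*Proof.* (i) The edges $\{z-i,z'-i\}$ form a forest. A cycle would place a whole coset of the subgroup generated by $z'-z$ inside an arc of $H\le Z/2$ points, which is impossible. So the products along the edges are independent fair signs. Apply Fact 2.5 and a union bound.

(ii) This is again Fact 2.5 and a union bound.

(iii) The score of $z$ exceeds $aH(1-\frac18-\frac18)$. Every other score is below $aH(\frac14+\frac18+\frac18)$. ∎

### A.3 Proof of Theorem 3.3

*Idea.* Each relay carries $\gamma\varepsilon_w$ nats per token, for a small constant $\gamma$. Relay $i$ has delay about $x_iw$, and the sampler supplies a fraction $\rho_i$ of its amplitude. We first choose these numbers. Write $F=F_\theta(\delta)$ and $\eta=\xi/5$.

**Lemma A.3.** *For every small enough $\gamma>0$ there are pairs $(x_i,\rho_i)\in(0,1]\times[0,1)$, $1\le i\le L$, such that*
$$\gamma\sum_{i:\,x_i\ge x}(1-\rho_i)^2\le(1-\eta)x^{-\theta}\quad(0<x\le1),\qquad\gamma\sum_i\rho_i^2\le(1-\eta)\delta,$$
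*and $(1-2\eta)F\le\gamma\sum_ix_i\le F$.*

*Proof.* Let $\mu$ be the measure on $(0,1]$ with $\mu([x,1])=x^{-\theta}$. It has a unit atom at $1$. By Fubini's theorem, the integral in the definition of $F$ is $G(s)=\int\frac x{1-sx}\,d\mu$, a convex function of $s$.

The function $s^2G'(s)=\int\frac{(sx)^2}{(1-sx)^2}d\mu$ increases continuously from $0$ to $\infty$ on $[0,1)$. Choose $s$ with $s^2G'(s)=\delta$. If $\delta>0$, this $s$ minimizes $\delta/s+G(s)$. If $\delta=0$, then $s=0$ and $F=G(0)$. In both cases $F=G(s)+sG'(s)$.

Put $d\omega=(1-\eta)(1-sx)^{-2}d\mu$. Then
$$\int_{[x,1]}(1-sy)^2\,d\omega(y)=(1-\eta)x^{-\theta},\qquad\int(sx)^2d\omega=(1-\eta)\delta,\qquad\int x\,d\omega=(1-\eta)F.$$
Restrict $\omega$ to an interval $[x_0,1]$, with $x_0>0$, on which the last integral still exceeds $(1-2\eta)F$. Cut this finite measure from left to right into pieces of mass $\gamma$, splitting the atom as needed and discarding the remainder. Let $x_i$ be the smallest point in the support of piece $i$, and let $\rho_i$ be the average of $sx$ over that piece.

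Pieces with $x_i\ge x$ lie in $[x,1]$, so Jensen's inequality gives the first two bounds. The sum $\gamma\sum_ix_i$ is at most $\int_{[x_0,1]}x\,d\omega$, and by telescoping it is within $2\gamma$ of that integral. This gives the last bound. ∎

**Parameters.** Put $K=200F$. Fix $\gamma$ small enough for Lemma A.3, with $2\gamma<\eta$ and $3\gamma<(\gamma/K)^\theta$. The last condition can be met because $\theta<1$. If $\delta>0$, require also $5\gamma<\delta$. For large $w$ put
$$a=\sqrt{2\gamma\varepsilon_w},\qquad H=\lceil Kw/\gamma\rceil,\qquad B=\lfloor w/\log w\rfloor,\qquad k_i=B\big(\lfloor x_iw/B\rfloor-2\big).$$
Let $\sigma_0=0$, $\sigma_i=k_1+\dots+k_i$ and $M=\sigma_L/B$. Let $\Pi$ be a set of $\lfloor e^{(1-\eta)\gamma B\varepsilon_w}\rfloor$ labels, and put $Z=B|\Pi|^M$. Since $B\varepsilon_w/\log w\to\infty$, Lemma A.3 gives, for large $w$,
$$(1-4\eta)F\,w\varepsilon_w\le\log Z\le F\,w\varepsilon_w,\qquad a^2H/128\ge3\log Z .\tag{A.4}$$
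In particular $Z/(Nn)\to\infty$.

We will also use the following bound. Two sign-valued laws with means $\mu,\mu'\in[-a,a]$ have relative entropy at most
$$\frac{(\mu-\mu')^2}{2(1-a^2)},\tag{A.5}$$
because the second derivative of the relative entropy in $\mu$ is $1/(1-\mu^2)$.

**Codes.** Since $\log Z=o(w)$ and $w\le H\le Z/2$, Lemma A.2(i) gives a sequence $c$ on $\mathbb Z_Z$ that is both $H$-separated and $w$-separated.

Next choose words $v_\pi\in\{\pm1\}^B$, one for each $\pi\in\Pi$, with the following property. In any concatenation of words, a stretch of $B$ consecutive signs has inner product at most $\eta B/8$ with $v_\pi$, unless it is an aligned block with label $\pi$.

Random words have this property. Each such inner product is a sum of at most two overlaps between words. Each overlap is a sum of at most $B$ independent fair signs, by the forest argument of Lemma A.2(i). There are at most $2B|\Pi|^2=e^{o(B)}$ overlaps, and each exceeds $\eta B/16$ with probability at most $e^{-\eta^2B/512}$.

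Take a de Bruijn sequence of order $M$ over $\Pi$, that is, a cyclic sequence of length $|\Pi|^M$ in which each string of $M$ labels occurs exactly once. Replacing each label by its word gives the *tape* $y:\mathbb Z_Z\to\{\pm1\}$.

**The source.** A token is $(X^*_t,X^0_t,\dots,X^L_t)\in\{\pm1\}^{L+2}$. Let $\hat z_t$ be the reading of $X^*$ at time $t$. Say that label $\pi$ *fires* on a stretch of $B$ signs if their inner product with $v_\pi$ is at least $(1-\eta/8)aB$.

For $i\ge1$, define $\hat y_{i,t}$ by examining the length-$B$ stretches of coordinate $i-1$ that contain time $t-k_i$. If exactly one pair of a stretch and a label fires, $\hat y_{i,t}$ is the sign that this label's word assigns to time $t-k_i$. Otherwise $\hat y_{i,t}=0$. Since $B\le k_i\le x_iw-2B$, this rule looks only at the past, and less than $x_iw$ tokens back.

Given the past, the coordinates of the next token are independent, with means
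$$a\,c(\hat z_t)\ \text{ for }X_t^*,\qquad a\,y(\hat z_t)\ \text{ for }X_t^0,\qquad(1-\rho_i)\,a\,\hat y_{i,t}\ \text{ for }X_t^i .$$
This is a Markov kernel of order $H$. Its entries are at least $(1-a)^{L+2}/q\ge1/(2q)$ for large $w$. Let $p_{\rm nat}$ be its stationary law.

**The profile.** A kernel given a finite string is an average of kernels given complete pasts. By convexity it is enough to check complete pasts. For $k\ge H$ the last $k$ tokens determine the kernel.

For $k<H$, take as reference the product law that has the correct mean on each relay with $x_iw\le k$, and mean zero on all other coordinates. By (A.5) the divergence from it is at most
$$(1+o(1))\,\gamma\varepsilon_w\Big(2+\sum_{i:\,x_iw>k}(1-\rho_i)^2\Big).$$
If the sum is empty, this is at most $\varepsilon_H\le\varepsilon_k$, because $\varepsilon_H/\varepsilon_w\to(\gamma/K)^\theta>3\gamma$. Otherwise let $x$ be the least $x_i$ with $x_iw>k$. Since $2\gamma<\eta$, the bound is at most
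$$(1+o(1))\big(2\gamma+(1-\eta)x^{-\theta}\big)\varepsilon_w\le\varepsilon_{\lfloor xw\rfloor}\le\varepsilon_k .$$
Only finitely many values of $x$ occur, so $p_{\rm nat}\in\mathcal C(\varepsilon,1/(2q))$ for all large $w$.

**The scheme and its quality.** User $u$ receives a starting point $z_u\in\mathbb Z_Z$, chosen below. Put $y_i(t)=y(z_u+t-\sigma_i)$.

For $t\le H$, the sampler draws $X^*_t$ with mean $a\,c(z_u+t)$. It draws the other coordinates independently of $X^*_t$, from their natural joint marginal. The natural kernel is a mixture of product laws, so under it the conditional mean of $X^*_t$ given the other coordinates lies in $[-a,a]$. By the chain rule and (A.5), the cost is at most $(4+o(1))\gamma\varepsilon_w$.

For $t>H$, the sampler adds $\rho_i\,a\,y_i(t)$ to the mean of $X_t^i$, for each $i\ge1$. All means stay in $[-a,a]$, so the cost is at most $(1+o(1))\gamma\varepsilon_w\sum_i\rho_i^2$.

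If $\delta>0$, both costs are at most $\delta\varepsilon_w$ at every prefix. If $\delta=0$, every $\rho_i$ is zero. This proves property 1, once $C$ is chosen with $Cw\ge H+Lw$.

**The signals arrive.** By Lemma A.2(ii) and (A.4), all times in $(H,n]$ are quiet except with probability $2n/Z^2=o(1)$. On that event, Lemma A.2(iii) and induction give $\hat z_t=z_u+t$ for $H<t\le n$.

Fix an offset $J\ge Cw$. Every $\sigma_i$ is a multiple of $B$, so all the sequences $y_i$ have the same block boundaries. The *noise* of a label $\pi$ on a stretch is the inner product of $v_\pi$ with the signs minus their conditional means. Consider all coordinates $0,\dots,L$, all stretches inside $(J-Lw,J+w]$ and all labels. We require two things:

- every noise is below $(1-\eta/4)aB$;
- on each aligned block of coordinate $i$, the noise of the label prescribed by $y_i$ is above $-\eta aB/8$.

By Fact 2.5, these fail with probability at most
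$$O(w)\Big(|\Pi|\,e^{-(1-\eta/4)^2\gamma B\varepsilon_w}+e^{-\eta^2\gamma B\varepsilon_w/64}\Big)=o(1).$$
Suppose they hold. If coordinate $i$ has conditional mean $a\,y_i(t)$ throughout a stretch, then a label fires there exactly when the stretch is an aligned block with that label.

We claim that coordinate $i$ has conditional mean $a\,y_i(t)$ for all $t\in(J-(L-i)w,J+w]$. For $i=0$ this follows from $\hat z_t=z_u+t$. For $i\ge1$, the relay reads coordinate $i-1$ only inside $(t-w,t)$, where the claim holds by induction. So $\hat y_{i,t}=y_{i-1}(t-k_i)=y_i(t)$. The source contributes $(1-\rho_i)a\,y_i(t)$ and the sampler contributes $\rho_ia\,y_i(t)$, which proves the claim.

**Decoding.** The decoder lists the labels that fire on stretches inside the window. In each coordinate it finds the block boundaries and at least $\lfloor w/B\rfloor-1$ consecutive labels of the de Bruijn sequence. The run in coordinate $i$ lags the run in coordinate $i-1$ by $k_i/B\le\lfloor w/B\rfloor-2$ labels. So the runs merge into one run of more than $\sigma_L/B=M$ labels. Together with the block boundaries, this determines $z_u+J$. If the firing pattern does not have this form, the decoder returns "unmarked".

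The tape contains $\lfloor Z/(Nn)\rfloor$ disjoint arcs of length $Nn$. On a natural window, the decoded position falls in one particular arc with probability at most $1/\lfloor Z/(Nn)\rfloor=o(1)$, by the pigeonhole principle. Let $z_1$ be the start of that arc, and put $z_u=z_1+(u-1)n$. The decoder returns "unmarked" for positions outside the arc. Inside it, $z_u+J$ determines $u$ and $J$. This proves properties 2 and 3.

**Early offsets.** Let $N=1$. For each $0\le J'<Cw$, the second decoder computes $\sum_{i=1}^wX^*_{J+i}\,c(z_1+J'+i)$. On the quiet event, $X_t^*$ has conditional mean $a\,c(z_1+t)$ at every time. Since $c$ is $w$-separated, these means contribute $aw$ to the score if $J'=J$, and at most $aw/4$ otherwise. All the noise terms are below $aw/4$ in absolute value, except with probability $O(w)e^{-a^2w/32}=o(1)$.

So a score exceeds $aw/2$ exactly when $J'=J$. The decoder returns that $J'$ if there is one, and otherwise runs the first decoder. This proves property 4. ∎

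### A.4 Proof of Theorem 3.5

*Idea.* The source runs a clock at every scale. Natural stamps reset each clock rarely and to a uniform position, which controls false alarms.

**The source.** Fix an integer $R\ge4$ with $R^\theta>81$. Put
$$H_j=R^j,\qquad a_j=\sqrt{\varepsilon_{2H_j}/2},\qquad b_j=\Big\lfloor\frac{a_j^2H_j}{512\log2}\Big\rfloor,\qquad Z_j=2^{b_j}.$$
We use only levels $j\ge j_0$. By Assumption 2.2 and Lemma A.2(i), we can take $j_0$ so large that:

- $a_{j+1}\le a_j/9$ for all $j$, and $\sum_ja_j\le\frac12$;
- $2b_j+1\le H_j\le Z_j/2$;
- an $H_j$-separated sequence $c_j$ on $\mathbb Z_{Z_j}$ exists.

A token is $(A_t,Y_t)\in\{\pm1\}^2$. Given the past, $A_t$ is a fair sign, and $Y_t$ is independent of it with mean $\sum_ja_jc_j(\hat z_{j,t})$.

A *$j$-stamp* is a string on the $A$-track made of $b_j$ address signs, then one minus, then $b_j$ pluses. The address encodes an element of $\mathbb Z_{Z_j}$. If the latest $j$-stamp before time $t$ ended at a time $t^*\ge t-H_j$, let $\hat z_{j,t}$ be its address plus $t-t^*$. Otherwise let $\hat z_{j,t}$ be the reading, with respect to $c_j$, of the residuals
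$$Y^{(j)}_{t}=Y_{t}-\sum_{i<j}a_ic_i(\hat z_{i,t}).$$
By induction on $j$, $\hat z_{j,t}$ is a function of the last $2H_j$ tokens. So the kernel is continuous, and its entries are at least $1/8$. Fact 2.6 provides an ergodic source with this kernel. Note that $Y^{(j)}_t$ has conditional mean within $\sum_{i>j}a_i\le a_j/8$ of $a_jc_j(\hat z_{j,t})$.

**The profile.** Given $k$, let $j\ge j_0$ be least with $2H_j>k$. The last $k$ tokens determine the contribution $\mu_0$ of the levels below $j$. The other levels contribute at most $9a_j/8$ in absolute value. Take as reference the product law with fair $A$ and with $Y$ of mean $\mu_0$. Bounding relative entropy by $\chi^2$ gives
$$\frac{(9a_j/8)^2}{1-\mu_0^2}\le2a_j^2=\varepsilon_{2H_j}\le\varepsilon_k .$$
Convexity extends this to finite strings.

**One level.** Given $N$ and $n$, take the least $j\ge j_0$ with $Z_j\ge(Nn)^2$. Drop the index $j$, and put $w=2H$. The ratios $b_{j+1}/b_j$ are bounded, so $b=O(\log Nn)$ and $w\varepsilon_w=4a^2H=O(\log Nn)$. The decoder computes $\hat z_{J+w+1}$, which is a function of the window. By Lemma A.2(ii), each time fails to be quiet with probability at most $2Z^{-3}$.

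Let $z_t^*$ be the address of the latest stamp ending before $t$, plus the time elapsed since it ended. We claim:

> If a stamp ends at $t_0$ and all times in $(t_0+H,t_1]$ are quiet, then $\hat z_t=z_t^*$ for $t_0<t\le t_1$.

If a stamp ended in the $H$ steps before $t$, this is the definition of $\hat z_t$. Otherwise $t>t_0+H$ and $z^*_{t-i}=z^*_t-i$ for $1\le i\le H$, and the claim follows by induction from Lemma A.2(iii).

**Natural text.** The $A$-track is i.i.d. and fair. The final $b+1$ signs of a stamp occur at a given place with probability $1/(2Z)$. By considering disjoint places, some stamp ends in $(-Z^2,0]$ except with probability $O(1/Z)$. All times in $(-Z^2,n+1]$ are quiet except with probability $O(1/Z)$. Hence
$$\Pr\big[\hat z_t=z_t^*\text{ for }1\le t\le n+1\big]=1-O(1/Z).\tag{A.6}$$
The event that the latest stamp before $t$ ends at $t^*$ depends only on $A_{t^*-b},\dots,A_{t-1}$. It is therefore independent of that stamp's address, and $z_t^*$ is uniform. So for every set $\mathcal A\subseteq\mathbb Z_Z$,
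$$\Pr[\hat z_t\in\mathcal A]\le\frac{|\mathcal A|+O(1)}Z .\tag{A.7}$$

**(a) The stamp.** User $u$ writes the stamp with address $(u-1)n$ on the first $m=2b+1$ tokens, with $Y_t=+1$ there, and then samples naturally. The marked law is the natural law conditioned on this prefix, so Lemma A.2(ii) still applies at times after $m+H$.

The prefix ends in $b$ pluses, so the separating minus of any later stamp must come after time $m$. A later stamp therefore ends by time $n$ with probability at most $n/(2Z)$. By the claim, with probability $1-O(n/Z)$,
$$\hat z_{J+w+1}=(u-1)n+J+w+1-m .$$
Distinct pairs $(u,J)$ give distinct values, and the decoder returns "unmarked" on every other value. By (A.7), a natural window takes one of the accepted values with probability $O(Nn/Z)$.

**(b) The distortion-free scheme.** Let the keys be independent samples from $p_{\rm nat}^{(w)}$. User $u$ outputs the key as the first $w$ tokens and then samples naturally. Averaged over the key, the text has exactly the natural law.

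Let $z_u$ be the value of $\hat z_{w+1}$ computed from key $u$. No stamp ends in $(w,n]$ except with probability $n/(2Z)$. Together with (A.6), this gives $\hat z_{J+w+1}=z_u+J$ with probability $1-O(n/Z)$.

The decoder looks for pairs $(v,J')$ with $0\le J'\le n-w$ and $z_v+J'=\hat z_{J+w+1}$. It returns the pair if it is unique, and "unmarked" otherwise. By (A.7), a key independent of the text matches with probability $O(n/Z)$. A union bound over the keys gives error and false-alarm probabilities $O(Nn/Z)$.

Since $Z\ge(Nn)^2$, all these probabilities are $O(1/(Nn))$. ∎
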